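# Complex-field free energies of lattice models and the phase boundary of the sign problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Düring and Kurchan place the boundary between correct and chaotic Monte Carlo sampling at $e^{\gamma_cN}$ samples, with $\gamma_c=2[u(|z|)-u(z)]$ and $u$ the pressure at complex fugacity. We ask which pressures occur. We consider translation-invariant nearest-neighbour models on the square lattice, with finitely many states and non-negative rational weights, and define $u$ as an upper limit over tori. Among continuous functions within a constant of $\ln(1+|z|)$, the pressures are exactly those that are subharmonic, symmetric under conjugation, computable from below, and satisfy $u(z)\le u(|z|)$. If such a function is at most $\ln(1+|z|)-\delta$ for some $\delta>0$, its maximum with the free-spin pressure is attained with arbitrarily weak, finely tuned couplings. In these weakly coupled models $\gamma_c$ can be uncomputable and the Lee-Yang zeroes can fill an area.

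---

A simulation at a complex field $h$ has to estimate
$$Z(z)=\sum_M Z_M\,z^M,\qquad z=e^h,\quad Z_M\ge0,$$
from configurations drawn at the real fugacity $|z|$. Düring and Kurchan [1] describe a run of $e^{\gamma N}$ samples as a Random Energy Model with complex parameters [2]. The run is correct in the liquid phase $\gamma>\gamma_c(z)$, and is dominated by noise in the chaotic phase. They propose to measure $\gamma_c$ on small systems before simulating large ones. In their picture the zeroes of the true system lie on coexistence lines, while the chaotic phase carries a surface density of zeroes.

One may hope that locality, translation invariance or high temperature impose more structure on $\gamma_c$, such as a finite-size error bound. We find one constraint beyond those that hold for arbitrary polynomials with positive coefficients: a small torus bounds $\gamma_c$ from one side. Within a natural class of continuous pressures, we prove that there is no other. We then show that much of this freedom survives at arbitrarily weak coupling.

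**Complex fields:** A *system* consists of a set of $q$ states, an integer $k\ge1$, a charge $m(s)\in\{0,\dots,k\}$ for each state, and non-negative rational site and bond weights $w,B_1,B_2$. On the torus $\Lambda=\mathbb Z_{L_1}\times\mathbb Z_{L_2}$ we put $N=k|\Lambda|$, $M=\sum_x m(s_x)$ and
$$Z_\Lambda(z)=\sum_s z^{M(s)}\prod_{x\in\Lambda}w(s_x)\,B_1(s_x,s_{x+e_1})\,B_2(s_x,s_{x+e_2}).$$
The system is *soft* if all its weights are strictly positive. As a tool we also use *signed systems*, in which $w$ may be negative.

The pressure, which is $-\beta\,\mathrm{Re}f$, is
$$u(z)=\limsup_{L_1,L_2\to\infty}u_\Lambda(z),\qquad u_\Lambda=\frac1N\ln|Z_\Lambda| .$$
An upper limit is needed because $Z_\Lambda$ can vanish. We say that the system *converges on squares* if, in addition, $u_{L\times L}(z)\to u(z)$ for almost every $z$ as $L\to\infty$ through all integers.

**Sampling:** Estimate $Z_\Lambda(z)/Z_\Lambda(|z|)$ by averaging the phase $(z/|z|)^M$ over $R$ independent samples. The relative mean square error is exactly $(e^{N\gamma_\Lambda}-1)/R$, where $\gamma_\Lambda(z)=2[u_\Lambda(|z|)-u_\Lambda(z)]$. The free energies of the liquid and chaotic phases of [1] cross at the corresponding bulk value,
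$$\gamma_c(z)=2\,[u(|z|)-u(z)]. \tag{1}$$

An elementary trace estimate shows what a small torus tells us. Write $\partial_\Lambda=1/L_1+1/L_2$. Let $T_a$ be the transfer matrix for periodic rows of length $a$, and $r(T_a)$ its spectral radius.

**Lemma 1.** *For every signed system and every $z$,*
$$u(z)=\limsup_{a\to\infty}\frac{\ln r(T_a)}{ka}=\sup_\Lambda\Big[u_\Lambda(z)-\frac{\ln q}{k}\,\partial_\Lambda\Big]. \tag{2}$$

*Proof.* A finite power sum with coefficients $c_i>0$ satisfies
$$\limsup_{b\to\infty}\Big|\sum_i c_i\lambda_i^b\Big|^{1/b}=\max_i|\lambda_i|, \tag{3}$$
because its generating function has a pole at each $1/\lambda_i$. Now $Z_{a\times b}=\mathrm{Tr}\,T_a^b$, and $T_a$ has size $q^a$. Hence
$$u_{a\times b}-\frac{\ln q}{kb}\le\frac{\ln r(T_a)}{ka}=\limsup_{b'\to\infty}u_{a\times b'} .$$
This gives the first equality. It also shows that one side of a torus can be made arbitrarily long while lowering $u_\Lambda$ by at most $\ln q/(kb)+o(1)$. Doing this to both sides in turn gives $u\ge u_\Lambda-\partial_\Lambda\ln q/k$. Large tori give the reverse inequality for the supremum. ∎

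For a soft system let $b_0=\max|\ln B_i|$. Any two tori have a common cover, which can be cut and reglued into copies of either one. At real $z>0$ this gives $|u_\Lambda-u|\le2b_0\partial_\Lambda/k$. Therefore, for $z\ne0$,
$$\gamma_c(z)=\inf_\Lambda\Big[\gamma_\Lambda(z)+\frac{4b_0+2\ln q}{k}\,\partial_\Lambda\Big]. \tag{4}$$
This justifies half of the proposal in [1]. A small torus does not underestimate $\gamma_c$ by more than a surface term.

**Phase boundaries:** Call $v:\mathbb C\to\mathbb R$ *regular* if it is continuous and $v(z)-\ln(1+|z|)$ is bounded. We consider three conditions.

- **(A)** $v$ is subharmonic and $v(\bar z)=v(z)$.
- **(B)** $v$ is *computable from below*. This means that an algorithm lists rational open discs $U_i$ and rational numbers $a_i$ such that $v(z)=\sup\{a_i:z\in U_i\}$.
- **(C)** $v(z)\le v(|z|)$.

**Theorem 1.** *A regular function $v$ is the pressure of a system if and only if it satisfies (A), (B) and (C). The system can be chosen to have $k=1$ and to converge on squares.*

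By (1), this lists all phase boundaries of systems with regular pressure. The construction uses hard constraints. The next one does not.

**Theorem 2.** *Let $v$ be regular and satisfy (A) and (B). Suppose that $v\le\ln(1+|z|)-\delta$ for some $\delta>0$. For every $\varepsilon>0$ there is a soft system with the following properties.*

1. *Each site carries $k$ two-state spins coupled to the field and $O(\ln k)$ neutral ones. The site weight is constant, and all bond weights are within $\varepsilon$ of $1$.*
2. *Its pressure is $\max\{\ln|1+z|,\,v(z)\}$ at every $z$, and it converges on squares.*
3. *On every torus and for every $0\le M\le N$, $\ \big|Z_M/\binom NM-1\big|\le Ne^{-\delta N}$.*

For small $\varepsilon$ these systems satisfy Dobrushin's uniqueness condition at every real field. Their real-field pressure is exactly that of free spins. The hypothesis on $v$ has a direct meaning in [1]: $\ln(1+|z|)-\delta$ is the chaotic-phase pressure of free spins sampled at rate $\gamma=2\delta$. So any regular function that satisfies (A) and (B) and lies under this noise level can be hidden there.

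Two earlier characterizations are closest to Theorem 1. Bergweiler and Eremenko [3] showed that (A) and (C) describe the limiting zero distributions of arbitrary polynomials with positive coefficients, with no locality required. We use their theorem. Hochman and Meyerovitch [4] showed that the entropies of two-dimensional shifts of finite type are the non-negative numbers computable from above. Theorem 1 prescribes a whole function of a complex variable, and with periodic boundary conditions the computability is from the opposite side.

Uncomputability is also known for spectral gaps [5] and zero-temperature limits [6], whereas the real pressure of a soft system is computable (see [7]). The hardness results for the sign problem in [8,9] concern finite systems with non-uniform couplings.

*Proof of necessity in Theorem 1.* Each $u_\Lambda$ is symmetric, satisfies (C), and satisfies the sub-mean-value inequality. The $u_\Lambda$ are locally uniformly bounded above, so all three properties pass to $u$. Since $u$ is continuous, it is subharmonic. For (B), list the pairs $(U,a)$ such that, for some $\Lambda$, the bracket in (2) exceeds $a$ on the closure of $U$. ∎

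For the converse we approximate $v$ by polynomials with controlled denominators, and then build a single system that produces all of them.

**Polynomials:** Fix a regular $v$ satisfying (A) and (B). Put $c=\sup|v-\ln(1+|z|)|$, so that $v\ge-c$. Fix an integer $C$ with
$$(C-1)\ln2\ge c+1 .$$
A *pair* $(P,D)$ consists of a positive integer $D$ and a non-zero real polynomial $P$ of degree at most $D$. Its potential is $p=D^{-1}\ln|P|$. A pair is a *minorant* if $\deg P<D$, the coefficients of $P$ lie in $2^{-(C-1)D}\mathbb Z$, and $p<v$ on $\mathbb C$. When $v$ satisfies (C), we also require the coefficients to be non-negative.

**Lemma 2.** *The minorants can be listed by an algorithm, and the supremum of their potentials equals $v$ at every point.*

*Proof.* If $\deg P<D$, then $p<\ln(1+|z|)-C\ln2<v$ outside a computable disc. On the closed disc, compactness and (B) show that the strict inequality $p<v$, when true, has a finite certificate. So the minorants can be listed.

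The measure $\mu=\Delta v/2\pi$ is a symmetric probability measure, and $v=V_\mu+c'$ for a constant $c'$, where
$$V_\mu(z)=\int_{|\zeta|\le1}\ln|z-\zeta|\,d\mu+\int_{|\zeta|>1}\ln|1-z/\zeta|\,d\mu .$$
Choose real polynomials $F_j$ whose normalized zero-counting measures $\mu_j$ tend weakly to $\mu$. Under (C), Theorem 1 of [3] states that the $F_j$ can be taken with positive coefficients. Scale them so that $f_j=\ln|F_j|/\deg F_j$ equals $V_{\mu_j}+c'$. Then $f_j\le\ln(1+|z|)+c'$, and $f_j\to v$ as distributions. By [10, Theorem 3.2.13], also stated in the appendix of [3]:

- $\limsup_j\sup_K(f_j-v)\le0$ on each compact set $K$;
- $\limsup_jf_j=v$ at almost every point of each line segment.

Fix $z_0$ and a small rational $\eta>0$. For $0\le\lambda\le1$ put
$$g(z)=(1-\eta)f_j(z+\lambda)-\eta(c+3).$$
The global bound on $f_j$ gives $g\le v-\eta$ for $|z|\ge r_0$, with $r_0>|z_0|$ independent of $j$ and $\lambda$. Choose $\lambda$ such that $|v(z+\lambda)-v(z)|\le\eta$ for $|z|\le r_0$, and such that $\limsup_j f_j(z_0+\lambda)=v(z_0+\lambda)$. For large $j$ and $|z|\le r_0$,
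$$g\le(1-\eta)v+2\eta-\eta(c+3)\le v-\eta .$$
For a suitable large $j$ we also have $g(z_0)\ge v(z_0)-O(\eta)$.

For arbitrarily large $D$ we can write $g=D^{-1}\ln|G|$, where $G$ is a positive multiple of a power of $F_j(z+\lambda)$ and has degree $(1-\eta)D$. Round the coefficients of $G$ towards zero to multiples of $2^{-(C-1)D}$. This changes $G(z)$ by at most
$$2^{-(C-1)D}(1+|z|)^D\le e^{D(v(z)-1)}.$$
For large $D$ the result is a minorant with $p(z_0)\ge v(z_0)-O(\eta)$. ∎

**Lemma 3.** *There is a computable sequence of pairs $(P_n,D_n)$, with coefficients in $2^{-CD_n}\mathbb Z$ that are non-negative under (C), such that:*

1. *$p_n\le v$ everywhere;*
2. *$\limsup_np_n(z)=v(z)$ for every $z$;*
3. *for almost every $z$, $\ p_n(z)=\max_{n'\le n}p_{n'}(z)$ for all large $n$.*

*Proof.* List the minorants as $(Q_i,D_i')$. Let $v_t$ be the maximum of the first $t$ potentials, so that $v_t\uparrow v$. Put $\epsilon_n=2^{-n}\ln2$.

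Stage $t$ defines the terms with indices $n=t(t-1)/2+j$, for $1\le j\le t$. Take $D$ divisible by $2D_1',\dots,2D_t'$ and by $2^{t(t+1)/2}$, and set
$$D_n=jD,\qquad P_n=2^{-D_n/2^n}\sum_{i\le t}Q_i^{\,D_n/D_i'} .$$
The summands are squares of real polynomials. Two of them therefore either coincide or have equal modulus only on a null set. It follows that $p_n\to v_t-\epsilon_n$ almost everywhere as $D\to\infty$. Also $p_n\le v_t-\epsilon_n+(\ln t)/D$ everywhere.

We can thus choose $D$ so that, for each $n$ of this stage:

- $(\ln t)/D<\epsilon_n/4$, and hence $p_n\le v_t-\frac34\epsilon_n$ everywhere;
- $p_n>v_t-\frac54\epsilon_n$ on the disc $|z|<n$, outside a set of area less than $2^{-n}$.

The area where the second inequality holds is computable from below, so such a $D$ can be found by search.

Property 1 is immediate. Where the second inequality holds, every $n'<n$ has $p_{n'}\le v_t-\frac32\epsilon_n<p_n$. The Borel-Cantelli lemma gives property 3.

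For property 2 we use the classical bound
$$\max_{1\le j\le t}\Big|\sum_{i\le t}\lambda_i^j\Big|^{1/j}\ge\tfrac12\max_i|\lambda_i| .$$
Indeed, if these power sums have modulus at most $1$, Newton's identities give the same bound for the elementary symmetric functions, and then $|\lambda_i|\le2$. Apply the bound to $\lambda_i=Q_i(z)^{D/D_i'}$. For every $z$, some $n$ of stage $t$ then has $p_n(z)\ge v_t(z)-\epsilon_n-(\ln2)/D$. ∎

**Tilings:** Put $\delta_0=\inf[\ln(1+|z|)-v]$. This may have either sign, and $|\delta_0|\le c$.

**Proposition.** *There is a constant $c_1$ such that, for every $k\ge1$, there is a signed system with at most $c_1k^{c_1}$ states, bond weights in $\{0,1\}$, and*
$$|w(s)|\le12k^2e^{-\delta_0k}\binom k{m(s)}, \tag{5}$$
*whose pressure is $v$. It converges on squares, and on every torus its partition function satisfies*
$$|Y_\Lambda(z)|\le\tfrac12e^{Nv(z)}. \tag{6}$$
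*Under (C), its site weights can be taken positive.*

The case $k=1$ completes Theorem 1.

The difficulty is that the computation must occupy a vanishing fraction of the lattice. A factor of the partition function that accounts for $K$ sites has about $K^2$ binary digits, so those sites cannot even store it. We instead expand a high power of the factor, computing each digit once and storing no table.

*Proof.* We impose local rules of bounded range, viewing a torus configuration as a periodic configuration of the plane. Taking the patterns on a fixed window as states turns such rules into nearest-neighbour rules. This recoding is bijective on every torus and raises the number of states to a fixed power.

*Step 1: a square grid.* Following the idea of Jeandel and Vanier [11], we force a grid by means of an aperiodic background. Kari [12] constructed a finite tile set that tiles the plane but no torus, and in which a tile is determined by the colours of two adjacent sides. The number $a_\ell$ of its tilings of a square of side $\ell-1$ therefore satisfies $1\le a_\ell\le e^{c_2\ell}$.

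Entire rows, columns and diagonals $x-y=\text{const}$ may be marked, subject to three rules.

- Sites on no marked row or column carry Kari tiles, which match whenever they are adjacent.
- No site lies on exactly two marked lines, and marked rows are never adjacent.
- Along each column, a bit records whether a marked diagonal has been met at or since the last marked row. It must equal $1$ just before each marked row. The same rule holds with rows and columns exchanged.

The first rule forces a marked row or column, and the third then forces a marked diagonal. By the second, some site lies on three marked lines. Take it as the origin.

Apply the second rule along the three lines through the origin. It shows that the marked rows, columns and diagonals have a common index set $I$, with $I=-I$. It also gives $x-y\in I$ for $x,y\in I$. Hence $I=\ell\mathbb Z$, where $\ell\ge2$ divides $L_1$ and $L_2$. Conversely, every such grid obeys the rules, and it determines the bits uniquely. The grid has $\ell^2$ positions, and its blocks are filled independently.

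*Step 2: strips.* On another layer, the interior of each block is cut into vertical strips. There is at least one *working* strip, and there may be one *idle* strip at the right end. The rows of the interior represent the times $0,\dots,\ell-2$.

A strip of width $S$ carries two counters with $d$ digits each, in bases $S$ and $S+1$. The constant $d$ is fixed in Step 3. A digit is the position of a marker on its own track, and in base $S+1$ the marker may also be absent. Both counters start at zero, advance once per row, and remember whether they have overflowed.

At the top of a working strip, the first counter must have overflowed and the second must not. At the top of the idle strip, the second must have overflowed. Every working strip therefore has the width $S$ determined by
$$S^d\le\ell-2<(S+1)^d,$$
and the idle strip is narrower. The subdivision is unique and has $\lfloor(\ell-1)/S\rfloor$ working strips.

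Each working strip also carries the space-time diagram of a nondeterministic Turing machine. The machine starts on a blank tape of $S$ cells with marked ends, and must be in its rest state at the top. Its control state is copied to every site of its row in the strip. A run that aborts or leaves the tape contributes no configuration.

All these conditions on the bottom row, the top row and pairs of consecutive rows can be checked by deterministic finite automata reading from left to right. Writing the automaton states on the sites makes the conditions local and adds no multiplicity. The alphabet has size polynomial in the number of machine states.

*Step 3: choosing a monomial.* The machine writes $k$ and $S$ in binary. It aborts unless $S\ge\max(S_0,2^k)$, where $S_0$ is a large constant independent of $k$. Since then $k\le\log_2S$, the estimates below are uniform in $k$.

Next it runs the algorithm of Lemma 3 for $\lfloor\log_2S\rfloor$ steps, with each $D_n$ printed in unary, and keeps the last pair $(P_n,D_n)$ completed. Thus $D_n\le\log_2S$. The index $n=n(\ell)$ is non-decreasing and takes every large value. Put
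$$K=D_nS^2,\qquad Q=P_n^{\,kS^2},\qquad \nu=\Big\lfloor\frac{S^{d+1}-S^d\lfloor\sqrt S\rfloor}{K}\Big\rfloor,\qquad \Omega=\nu K .$$
The strip will produce $Q^\nu$ on $\Omega$ of its sites.

Lemma 3 gives
$$|Q(z)|\le e^{-\delta_0kK}(1+|z|)^{kK}. \tag{7}$$
So the coefficients of $Q$ are multiples of $2^{-CkK}$ of modulus at most $2^{CkK}$. Writing each as a sign times a binary expansion, we have
$$Q(z)=\sum_{J=0}^{kK}\ \sum_{E=-CkK}^{CkK}c_{JE}\,z^J2^E,\qquad c_{JE}\in\{0,\pm1\}.$$
There are at most $S^5$ positions $(J,E)$.

Any one digit $c_{JE}$ can be computed in space $O(\log S)$ and time polynomial in $S$. This follows from the theorem that the product of a list of binary integers is computable in logarithmic space [13], together with closure of logarithmic space under composition. To apply it, put $\tilde P=2^{CD_n}P_n$ and $W=2CkK+2$. The digits in base $2^W$ of the integer
$$\tilde P(2^W)^{kS^2}+\sum_{J=0}^{kK}2^{W-1}2^{WJ}$$
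are the coefficients of $\tilde P^{\,kS^2}$, each increased by $2^{W-1}$.

The machine keeps a sign $\sigma$, initially $1$, and totals $(\bar J,\bar E)$, initially zero. It calls the following procedure on the full list of positions, with multiplicity $\nu$.

- On a list of two or more positions with multiplicity $\nu'$, make $\nu'$ binary nondeterministic choices and count the number $\nu''$ of ones. Call the procedure on the two halves of the list, with multiplicities $\nu''$ and $\nu'-\nu''$.
- On a single position $(J,E)$, do nothing if $\nu'=0$. Otherwise compute $c_{JE}$ and abort if it is zero. If it is not, add $\nu'(J,E)$ to the totals and multiply $\sigma$ by $c_{JE}^{\nu'}$.

By the binomial theorem,
$$\sum_{\text{runs}}\sigma\,z^{\bar J}2^{\bar E}=Q(z)^\nu . \tag{8}$$
The recursion has depth $O(\log S)$. A run therefore makes $O(\nu\log S)$ choices and uses $O(\log^2S)$ cells of workspace. Since $\nu\le S^{d-1}$, the time used so far is $(S^{d-1}+S^{d_0})(\log S)^{O(1)}$. Here $S^{d_0}$ accounts for the preparation and the digit computations, and $d_0$ does not depend on $d$. We fix an integer $d\ge\max(d_0+1,5)$.

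*Step 4: producing its weight.* A site may carry a *label* $(j,b)$, which gives it charge $j$ and weight $2^b$. Every other site, including those of the grid and the idle strip, has charge $0$ and weight $\rho=2^{-Ck}$.

Write $\bar J=j_0\Omega+J'$ and $\bar E=b_1\Omega+E'$, with $0\le J',E'<\Omega$. The labels
$$\big(j_0+\mathbf 1_{i\le J'},\ b_1+\mathbf 1_{i\le E'}\big),\qquad i=1,\dots,\Omega,$$
together contribute $z^{\bar J}2^{\bar E}$. They take at most three values, all in $[0,k]\times[-Ck,Ck]$. The machine treats these values in turn, holding the current one in its control. This needs $O(k^2)$ states.

To place $\Omega'$ copies of a label, the machine first makes $\lfloor\Omega'/(2S^2)\rfloor$ sweeps. A sweep is a round trip of the head, lasting exactly $2S$ steps, during which a binary counter is decremented and tested for zero. All $2S^2$ sites in those rows of the strip receive the label. The remaining copies are placed one at a time, using a state that labels only the site of the head.

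Finally, if $\sigma=-1$, the machine passes once through a state that gives the head site weight $-\rho$. Under (C) this state never occurs, and we delete it. The machine then rests. All of this is deterministic. The total running time is at most
$$\Omega/S+S^{d-1}(\log S)^{O(1)}\le S^d-S^{d-1}\big(\lfloor\sqrt S\rfloor-(\log S)^{O(1)}\big)\le S^d,$$
so every run that does not abort fits in the strip.

We now check (5). Let $H(x)=-x\ln x-(1-x)\ln(1-x)$. By (7) and Cauchy's estimate, every non-zero digit satisfies $E\ln2\le kK[H(J/kK)-\delta_0]$. By concavity,
$$(\bar E/\Omega)\ln2\le k\,[H(\bar J/k\Omega)-\delta_0].$$
Each label $(j,b)$ is within $1$ of $(\bar J,\bar E)/\Omega$ in both coordinates. We have $k|H(x)-H(y)|\le\ln(ek)$ for $|x-y|\le1/k$, and $e^{kH(j/k)}\le(k+1)\binom kj$. Hence
$$2^b\le2e\,k(k+1)\,e^{-\delta_0k}\binom kj,$$
which implies (5). Labels violating (5) never occur, and we delete them. The weights $\pm\rho$ also satisfy (5).

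*Step 5: the pressure.* Let $\ell_0=\max(S_0,2^k)^d+2$. Steps 1 to 4 give the exact formula
$$Y_\Lambda=\sum_{\substack{\ell\ge\ell_0\\ \ell\mid L_1,\ \ell\mid L_2}}\ell^2\,X_\ell^{|\Lambda|/\ell^2},\qquad X_\ell=a_\ell\,\rho^{\omega_\ell\ell^2}\,P_{n(\ell)}^{\,k(1-\omega_\ell)\ell^2/D_{n(\ell)}} . \tag{9}$$
Here $\omega_\ell$ is the fraction of unlabelled sites,
$$\omega_\ell=1-\frac{\Omega}{\ell^2}\Big\lfloor\frac{\ell-1}S\Big\rfloor=S^{-1/2}+O(1/S).$$
It does not depend on $k$, and $\omega_\ell\sim\ell^{-\alpha}$ with $\alpha=1/(2d)$. The pressure of one block, $x_\ell=\ln|X_\ell|/(k\ell^2)$, is
$$x_\ell=(1-\omega_\ell)\,p_{n(\ell)}-\omega_\ell\,C\ln2+\tau_\ell,\qquad0\le\tau_\ell\le c_2/\ell . \tag{10}$$
Take $S_0$ so large that, for all $\ell\ge\ell_0$ and $L\ge2\ell$,
$$\omega_\ell-\frac{c_2}\ell\ge\frac{\ell^{-\alpha}}2,\qquad\frac{\omega_\ell-\omega_L}2-\frac{c_2}\ell\ge c_3\ell^{-\alpha},\qquad\sum_{\ell\ge\ell_0}\ell^2e^{-\ell^{2-\alpha}/2}\le\frac12, \tag{11}$$
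with a constant $c_3>0$.

We have $p_n\le v$ and $v+C\ln2\ge1$. Thus (10) and (11) give $x_\ell\le v-\ell^{-\alpha}/2$. Since $N\ge\ell^2$ in each term of (9), this proves (6). In particular the pressure is at most $v$.

For the reverse inequality, fix $\ell\ge\ell_0$ and any multiple $L$ of it. As a function of $t$, $Y_{L\times tL}$ is a power sum with positive coefficients. By (3), and since $L$ can be arbitrarily large, the pressure at $z$ is at least $x_\ell(z)$. Property 2 of Lemma 3 gives $\limsup_\ell x_\ell(z)=v(z)$. So the pressure is $v$ everywhere.

It remains to exclude cancellation on squares. Take $z$ with property 3 of Lemma 3, so that $p_n(z)\to v(z)$. For large $L$, the number $p=p_{n(L)}(z)$ is at least every earlier $p_n(z)$, and $p+C\ln2\ge\frac12$. For a proper divisor $\ell\ge\ell_0$ of $L$, (10) and (11) give
$$x_L-x_\ell\ge(\omega_\ell-\omega_L)(p+C\ln2)-c_2/\ell\ge c_3L^{-\alpha}.$$
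Hence $Y_{L\times L}=L^2X_L\,[1+O(Le^{-c_3L^{2-\alpha}})]$. Since $x_L(z)\to v(z)$, the system converges on squares. ∎

**Weak coupling:** We now remove the signs and the hard constraints. The device is a change of basis on the bonds, as in holographic algorithms [14]. Its one-dimensional counterpart is to place a prescribed spectrum beneath the Perron eigenvalue of a non-negative matrix [15].

**Lemma 4.** *Consider a signed system with $q$ states, bond weights in $\{0,1\}$, partition function $Y_\Lambda$ and pressure $u_Y$. Suppose that $|w(t)|\le\eta^2\binom k{m(t)}$ for all states $t$, with $\eta$ rational and $0<q^2\eta<1$. Then there is a soft system with $k$ charged and $3\lceil\log_2(q+1)\rceil$ neutral spins per site, constant site weight, and bond weights within $q^2\eta$ of $1$, such that on every torus*
$$Z_\Lambda(z)=(1+z)^N+Y_\Lambda(z). \tag{12}$$
*Its pressure is $\max\{\ln|1+z|,u_Y\}$.*

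*Proof.* Let $G=\{\pm1\}^{\lceil\log_2(q+1)\rceil}$. Assign distinct non-trivial characters $\chi_t$ of $G$ to the states $t$. A new site carries $s\in\{0,1\}^k$, with charge $|s|=\sum_i s_i$, and three neutral variables $\xi^1,\xi^2,\xi^3\in G$. Its weight is $|G|^{-3}$. Put $\xi^4=\xi^1\xi^2\xi^3$ and
$$g_t(s)=\frac{w(t)}{\eta\binom k{m(t)}}\,\mathbf 1_{|s|=m(t)},$$
so that $|g_t|\le\eta$. The horizontal and vertical bonds leaving $x$ have weights
$$1+\sum_{t,t'}B_1(t,t')\,g_t(s_x)\,\chi_t(\xi^1_x)\,\chi_{t'}(\xi^3_{x+e_1}),$$
$$1+\eta\sum_{t,t'}B_2(t,t')\,\chi_t(\xi^2_x)\,\chi_{t'}(\xi^4_{x+e_2}).$$
Both are within $q^2\eta$ of $1$.

Expand the product over bonds. Each term places four characters $\psi_1,\dots,\psi_4$ at a site, with the trivial character wherever the term $1$ was chosen. The average of $\prod_i\psi_i(\xi^i)$ is $1$ if the four characters are equal, and $0$ otherwise. Since the torus is connected, only two kinds of term survive.

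- The term $1$ is chosen on every bond. This gives $(1+z)^N$.
- Every site has a single state $t_x$ on its four half-bonds. Summing over $s_x$ gives $\eta\sum_sz^{|s|}g_{t_x}(s)=w(t_x)z^{m(t_x)}$. These terms add up to $Y_\Lambda$.

This proves (12). By (3), the new spectral radius is the larger of $|1+z|^{ka}$ and the old one. Lemma 1 then gives the pressure. ∎

*Proof of Theorem 2.* Here $\delta_0\ge\delta>0$. Apply Lemma 4 to the system of the Proposition, with a rational $\eta$ between $4ke^{-\delta k/2}$ and $5ke^{-\delta k/2}$. Since $q\le c_1k^{c_1}$, we have $q^2\eta<\min(\varepsilon,1)$ for large $k$. This gives property 1 and the pressure.

Where $v\le\ln|1+z|$, (6) gives $|Z_\Lambda/(1+z)^N-1|\le\frac12$. At almost every other point, $Y_{L\times L}$ dominates (12) exponentially. So the system converges on squares. Finally, (6) and Cauchy's estimate give
$$\Big|Z_M-\binom NM\Big|\le\tfrac12e^{-\delta N}e^{NH(M/N)}\le Ne^{-\delta N}\binom NM .\qquad∎$$

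**The Lee-Yang zeroes:** In both constructions the functions $u_{L\times L}$ are subharmonic for large $L$, are locally uniformly bounded above, and converge almost everywhere. By the compactness theorem for subharmonic functions [10], they converge in $L^1_{\rm loc}$. The zeroes of $Z_{L\times L}$, each given mass $1/N$, therefore converge weakly to $\Delta u/2\pi$.

**Corollary 1.** *Let $\mu$ be a probability measure, symmetric under conjugation, with compact support in $\mathrm{Re}\,z\le0$. Suppose that its logarithmic potential is finite, continuous and computable. Then $\mu$ is the limiting distribution of Lee-Yang zeroes, on square tori, of a system with $k=1$.*

*Proof.* The potential $\int\ln|z-\zeta|\,d\mu$ is regular and satisfies (A) and (B). It satisfies (C) because $(z-\zeta)(z-\bar\zeta)$ has non-negative coefficients when $\mathrm{Re}\,\zeta\le0$. ∎

The zeroes of a non-random nearest-neighbour model can thus be uniform on a disc or on a Sierpiński carpet. When finitely many phases compete, the zeroes lie on curves [16]. Areas of zeroes in the complex temperature were known in particular solvable models [17].

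**An example: almost free spins in a complex field:** A real number is *computable from above* if it is the infimum of a computable sequence of rationals. For any such $\gamma>0$, Theorem 2 applies to $v=\ln(1+|z|)-\gamma/2$. It gives a weakly coupled system with
$$u(z)=\max\Big\{\ln|1+z|,\ \ln(1+|z|)-\frac\gamma2\Big\}. \tag{13}$$
The two branches are the liquid and chaotic values that the analysis of [1] assigns to free spins sampled $e^{\gamma N}$ times. The wrong answer for free spins is therefore the exact answer for another system.

In the open region $|1+z|<e^{-\gamma/2}(1+|z|)$, this system has true zeroes with surface density $[2\pi|z|(1+|z|)^2]^{-1}$. Throughout the region $\gamma_c(z)=\gamma$, and $\gamma_{L\times L}(z)\to\gamma$ at almost every point of it.

**Corollary 2.** *Fix a rational $\varepsilon\in(0,1)$, and consider soft systems with all bond weights within $\varepsilon$ of $1$.*

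1. *The finite positive values of $\gamma_c$ at $h=i\pi$ are exactly the positive numbers computable from above. Some of these are uncomputable.*
2. *No algorithm, given the weights, distinguishes the following two cases.*
   - *On every torus $Z_\Lambda=(1+z)^N$, so that $\gamma_c(e^{i\theta})=-2\ln|\cos(\theta/2)|$.*
   - *For every $\theta$, $\ \gamma_c(e^{i\theta})\le\varepsilon$.*

*Proof.* In part 1, necessity follows from (4) and sufficiency from (13). An uncomputable example is $2-\sum2^{-i}$, summed over the indices $i\ge1$ of halting Turing machines.

For part 2, it is undecidable whether a given set of $q$ Wang tiles admits a tiling of some torus [18]. Put $\eta=\varepsilon/q^2$. Give each tile charge $k/2$ and weight $w=\eta^2\binom k{k/2}$, where $k$ is even and so large that $k^{-1}\ln w>\ln2-\varepsilon/2$. Apply Lemma 4.

If no torus can be tiled, then $Y_\Lambda=0$. Otherwise arbitrarily large tori can be tiled, so $u\ge\ln2-\varepsilon/2$ on $|z|=1$. Also $u(1)=\ln2$, because $qw\le2^k$. Hence $\gamma_c\le\varepsilon$ on the unit circle. ∎

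In particular, no computable function of the weights bounds the size at which such a system first departs from the free-spin partition function.

**Conclusions:** For soft systems, measuring $\gamma_c$ on a small torus, as proposed in [1], gives an upper bound up to the surface term in (4). There is no general computable bound on the error in the other direction, even at arbitrarily weak coupling. Among regular pressures, the resulting one-sided computability is the only constraint that locality and translation invariance add to subharmonicity, symmetry and positivity.

Our examples have many states per site and rely on exact relations between their weights. We have not shown that they survive perturbation of the couplings. Nor have we classified pressures with logarithmic singularities, or all pressures of soft systems. The examples do show that any stronger general statement about the sampling boundary needs hypotheses beyond short range, translation invariance and high temperature.

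**References**

[1] G. Düring and J. Kurchan, *Statistical mechanics of Monte Carlo sampling and the sign problem*, EPL **92**, 50004 (2010); arXiv:1004.1335.

[2] B. Derrida, Physica A **177**, 31 (1991).

[3] W. Bergweiler and A. Eremenko, *Distribution of zeros of polynomials with positive coefficients*, Ann. Acad. Sci. Fenn. Math. **40**, 375 (2015); arXiv:1409.4640.

[4] M. Hochman and T. Meyerovitch, Ann. of Math. **171**, 2011 (2010); arXiv:math/0703206.

[5] T. Cubitt, D. Pérez-García and M. Wolf, Nature **528**, 207 (2015).

[6] L. Gayral, M. Sablik and S. Taati, arXiv:2302.07326.

[7] C. E. Hedges and R. Pavlov, arXiv:2408.04787.

[8] M. Troyer and U.-J. Wiese, Phys. Rev. Lett. **94**, 170201 (2005).

[9] D. Hangleiter, I. Roth, D. Nagaj and J. Eisert, *Easing the Monte Carlo sign problem*, arXiv:1906.02309.

[10] L. Hörmander, *Notions of Convexity* (Birkhäuser, 1994), §3.2.

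[11] E. Jeandel and P. Vanier, *Characterizations of periods of multidimensional shifts*, arXiv:1303.2462.

[12] J. Kari, SIAM J. Comput. **21**, 571 (1992).

[13] A. Chiu, G. Davida and B. Litow, RAIRO Theor. Inform. Appl. **35**, 259 (2001); W. Hesse, E. Allender and D. A. Mix Barrington, J. Comput. Syst. Sci. **65**, 695 (2002).

[14] L. G. Valiant, SIAM J. Comput. **37**, 1565 (2008).

[15] M. Boyle and D. Handelman, Ann. of Math. **133**, 249 (1991).

[16] M. Biskup, C. Borgs, J. T. Chayes, L. J. Kleinwaks and R. Kotecký, Phys. Rev. Lett. **84**, 4794 (2000); see also arXiv:math-ph/0304007.

[17] W. van Saarloos and D. A. Kurtze, J. Phys. A **17**, 1301 (1984).

[18] Yu. Sh. Gurevich and I. O. Koryakov, Siberian Math. J. **13**, 319 (1972).
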